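\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yy}{\mathsf{y}}
\newcommand{\SE}{\textup{Exp-SE}}

\title{A Complete Criterion for\\ Identifying Spurious Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an association between $X$ and $Y$ is not fully explained by a causal effect, it is natural to ask which common causes account for the remainder. Ple\v{c}ko and Bareinboim proposed to answer this question with partially abducted probabilities $P(y\mid x^S)$, in which a set $S$ of exogenous variables ignores the evidence $X=x$. They stated sufficient conditions for identifying these quantities and left a general algorithm open. In this paper, we give a necessary and sufficient graphical criterion, checkable in polynomial time, together with an explicit identification formula. The criterion covers all Semi-Markovian diagrams, multivariate $X$ and $Y$, and any collection of observational and experimental distributions. We also characterize identification from the full counterfactual distribution. We then prove that distinct non-identifiable terms never cancel, which settles identification for every spurious contrast and every linear attribution rule, including Shapley values. Finally, we show that an identifiable decomposition can be found greedily whenever one exists.
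\end{abstract}

\section{Introduction}
An observed association can have two sources: the effect of one variable on the other, and the causes they share. The first is studied in mediation analysis, which divides a causal effect among the pathways that carry it \cite{pearl01}. The second matters just as much in applications. An epidemiologist may ask which background factor makes a harmless exposure look harmful, and an auditor may ask which demographic characteristic produces a disparity in risk scores.

Ple\v{c}ko and Bareinboim \cite{pb23} gave such questions a non-parametric form.\footnote{Earlier, Zhang and Bareinboim \cite{zb18} decomposed the covariance along paths. More recently, ordered spurious decompositions have been used in automated fairness analysis \cite{ber26}, and confounding bias has been attributed through a Shapley game over observed adjustment sets \cite{bro26}, which is a different estimand. We know of no earlier completeness result for partial abduction.} They consider the \emph{experimental spurious effect} and write it as
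\begin{equation}\label{eq:decomp}
\SE_x(y):=P(y\mid x)-P(y\mid do(x))=\sum_{i=0}^{m-1}\Big[P(y\mid x^{U_{[i]}})-P(y\mid x^{U_{[i+1]}})\Big].
\end{equation}
Here $U_1,\dots,U_m$ are the exogenous common causes of $X$ and $Y$, $U_{[i]}=\{U_1,\dots,U_i\}$, and
\begin{equation}\label{eq:pa}
P(y\mid x^S)=\sum_s P(s)\,P(y\mid x,s).
\end{equation}
Since Eq.~\ref{eq:pa} conditions on latent variables, the decomposition is usable only when its terms are identifiable. For Markovian models, a topological ordering is known to suffice \cite[Thm.~2]{pb23}. For Semi-Markovian models, a sufficient condition is stated in \cite[Thm.~4]{pb23}, and an algorithmic treatment is left for future work. That condition misses identifiable cases (Ex.~\ref{ex:multi}) and, as printed, admits non-identifiable ones (Ex.~\ref{ex:counter}).\footnote{Theorem numbers and these two remarks refer to the arXiv version of June 2023. We make no claim about the wording of the proceedings version.}

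For causal effects, by comparison, identification is completely understood, both from observational data \cite{tp03,sp06,hv06} and from arbitrary experiments \cite{lcb19,kiv22}. Our goal is to bring spurious decompositions to the same level. We make the following contributions:
\begin{enumerate}[label=(\roman*)]
\item We prove a necessary and sufficient criterion for identifying $P(y\mid x^S)$ from any collection of observational and experimental distributions, and another for identifying it from counterfactuals (Thm.~\ref{thm:main}). Both allow $X$ and $Y$ to be sets.
\item We determine when two sets $S$ define the same query, and prove that a linear combination of distinct queries is identifiable only if each of them is (Thm.~\ref{thm:linear}).
\item We decide in polynomial time whether some ordering makes Eq.~\ref{eq:decomp} identifiable (Thm.~\ref{thm:greedy}). For a single variable $X$, we find the unique finest identifiable grouping of the common causes, and characterize when Shapley values are identifiable (Cors.~\ref{cor:single}, \ref{cor:finest}).
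\end{enumerate}

\section{Preliminaries}
We work with structural causal models (SCMs) \cite{pearl09} and draw exogenous variables explicitly. A diagram $\G$ is a directed acyclic graph over observed variables $V$ and parentless exogenous variables $U$. Each $N\in V$ has a \emph{private} parent $U_N\in U$ with no other child. The remaining exogenous variables may have any children, and a bidirected edge abbreviates one with two children. The diagram is \emph{Markovian} if all exogenous variables are private.

In an SCM for $\G$, the exogenous variables are independent, and each $N\in V$ is a function of its parents (it may ignore some of them). Domains are finite but not fixed in advance. We write $\phi_N$ for the \emph{response function} of $N$, the random map from values of its observed parents to values of $N$. The joint law of $\phi=(\phi_N)_{N\in V}$ carries the same information as the collection of all counterfactual distributions.

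\subsection{Partial Abduction and Identifiability}
Fix disjoint non-empty sets $X,Y\subseteq V$, the \emph{evidence} and the \emph{outcome}. Let $\G_{\underline X}$ be $\G$ without the edges leaving $X$. One node \emph{reaches} another if there is a directed path from the first to the second in $\G_{\underline X}$, possibly of length zero. To reach a set is to reach one of its members. Let $T$ be the set of exogenous variables that reach both $X$ and $Y$. These are the variables $U_1,\dots,U_m$ of Eq.~\ref{eq:decomp}, called tops of spurious treks in \cite{pb23}.

Throughout, $S$ is any subset of $U$ that contains no private parent of an evidence variable. Every subset of $T$ qualifies. Members of $S$ are called \emph{frozen}, and the other exogenous variables \emph{responsive}. For $S\subseteq S'$, the set-specific spurious effect of \cite{pb23} is
\[
\SE_x^{S,S'}(y)=P(y\mid x^S)-P(y\mid x^{S'}).
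\]
An SCM is \emph{regular} if $P(v)>0$ for all $v$, and each $X_i\in X$ takes each of its values with positive probability over $U_{X_i}$, whatever the values of its other parents. Then $P(x\mid s)>0$, so that Eq.~\ref{eq:pa} is defined. Our identification formulas use only $P(v)>0$ and $P(x\mid s)>0$, while all our counterexamples are regular.

\begin{definition}[Identifiability]
Let $\II$ be a non-empty family of subsets of $V$. A quantity is \emph{identifiable from $\II$} if any two regular SCMs for $\G$ that agree on $P(v\setminus i\mid do(i))$, for all $I\in\II$ and all values $i$, agree on the quantity for all $x,y$. It is \emph{identifiable from counterfactuals} if this holds for any two regular SCMs with the same law of $\phi$.
\end{definition}
Observational data correspond to $\II=\{\emptyset\}$.

\subsection{C-factors and Hedges}
For $K\subseteq V$, join two members of $K$ when they share an exogenous parent. The connected components of this graph are the \emph{c-components} of $K$, and $K$ is \emph{c-connected} if there is just one. Put
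\[
Q[K](v)=P\big(\phi_N(\mathrm{pa}_N)=v_N\text{ for all }N\in K\big)=P(k\mid do(v\setminus k)),
\]
with $Q[\emptyset]=1$. Note that $Q[K](v)\ge P(v)>0$. We use two results of Tian and Pearl \cite{tp03} (see also \cite{hv06}):
\begin{enumerate}[label=(T\arabic*)]
\item If $K'\subseteq K$ contains every parent in $K$ of each of its members, then $Q[K']=\sum_{k\setminus k'}Q[K]$.
\item $Q[K]$ is the product of the $Q[C]$ over the c-components $C$ of $K$, and each $Q[C]$ is a product of ratios of marginals of $Q[K]$.
\end{enumerate}
Following \cite{sp06}, a \emph{hedge} for a c-connected set $C$ is a c-connected set $F\supsetneq C$ in which every member has a directed path to $C$ inside $\G[F]$.

\section{Foundations of Identifying Spurious Variations}
We begin with an example in which the total spurious effect is identifiable but its division between two confounders is not.

\begin{example}[Two confounders]\label{ex:counter}
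Consider the diagram in which $X,Z_1,Z_2$ are parents of $Y$, and $U_j$ is a common parent of $X$ and $Z_j$ for $j=1,2$. All observed variables take values $\pm1$. Let $\tau,\theta,\sigma$ be independent fair signs, and let $U_1=(\tau,\theta)$ and $U_2=\sigma$. Define two SCMs $\M_+,\M_-$ by $Z_1=\tau$, $Z_2=\sigma$ and
\[
\ex[X\mid\tau,\theta,\sigma]=\frac{\tau+\sigma+\theta\pm\theta\sigma}{5},\qquad
\ex[Y\mid X,Z_1,Z_2]=\frac{X+Z_1+Z_2}{4},
\]
using the same mechanism for $Y$. Averaging over $\theta$ shows that $(X,Z_1,Z_2)$ has the same law in both models. These variables have no observed parents, so the models agree on all counterfactuals. At $x=1$, both give $\ex[Y\mid x]=7/20$ and $\ex[Y\mid do(x)]=1/4$. However,
\[
\ex[\sigma\mid x,\tau,\theta]=\frac{1\pm\theta}{5+\tau+\theta},
\]
whose average over $(\tau,\theta)$ is $6/35$ in $\M_+$ and $4/15$ in $\M_-$. Hence $\ex[Y\mid x^{U_1}]$ equals $41/140$ and $19/60$, respectively. The share of the spurious effect attributed to $U_1$ is $4/7$ in one model and $1/3$ in the other.

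The condition of \cite[Thm.~4]{pb23} asks that $Y\notin\mathrm{ch}(S)\setminus X$, and that $S$ be the set of ancestors of $\mathrm{ch}(S)\setminus X$ in $T$. The set $S=\{U_1\}$ satisfies it, so the condition is not sufficient.
\end{example}

The difficulty is that a frozen variable changes what the evidence reveals about a responsive one, in a way that no observed variable records. To locate this phenomenon in a general diagram, we first single out the evidence that is informative about $Y$.

\begin{definition}[Active Evidence]
The \emph{link graph} of $S$ has a vertex for each $X_i\in X$ and one more vertex $\yy$, which stands for the set $Y$. Two vertices are adjacent if some responsive variable, called a \emph{witness}, reaches both. The \emph{active evidence} $X_a$ is the set of evidence variables connected to $\yy$ in this graph.
\end{definition}

\begin{definition}[Core and Abduction Region]
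The \emph{core} $R=R(S)$ is the set of responsive variables that reach $X_a$. The \emph{abduction region} $W$ is the set of observed variables that reach $X_a$ and are reached by a responsive variable. We write $D$ for the set of observed variables that reach $X_a\cup Y$.
\end{definition}

Thus $X_a\subseteq W\subseteq D$ and $D\cap X=X_a$. For $N\in V$, let $\tilde N$ be the value of $N$ when every mechanism reads the constants $x$ in place of its parents in $X$. These are the variables of a single-world intervention graph \cite{rr13}. In particular, $\tilde Y=Y_x$, while $\tilde X$ remains random. The next result plays the role that the exchange of observations and actions plays for conditional effects \cite{sp06b}. All proofs are given in Appendix~\ref{app:proofs}.

\begin{proposition}[Reduction to active evidence]\label{prop:reduce}
We have
\begin{equation}\label{eq:reduce}
P(y\mid x^S)=\ex\left[\frac{\one(\tilde Y=y,\ \tilde X_a=x_a)}{P(\tilde X_a=x_a\mid S)}\right],
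\end{equation}
and the right-hand side depends on $S$ only through $R(S)$.
\end{proposition}

If $T\subseteq S$, then $X_a=\emptyset$ and Eq.~\ref{eq:reduce} gives $P(y\mid do(x))$. Hence Eq.~\ref{eq:decomp} also holds for sets $X$ and $Y$.

\section{Non-parametric Identification of Spurious Decompositions}
We first treat a single query, then combinations of queries, and finally specialize to one evidence variable.

\subsection{Identification of Partially Abducted Probabilities}
\begin{theorem}[Complete identification criterion]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $P(y\mid x^S)$ is identifiable from $\II$ if and only if
\begin{enumerate}[label=(\roman*)]
\item no variable in $W$ has a frozen parent, and
\item for each c-component $C$ of $D$, there is an $I\in\II$ such that $V\setminus I$ contains $C$ and contains no hedge for $C$.
\end{enumerate}
These conditions can be checked in polynomial time. When they hold, $Q[D]$ and $Q[W]$ are computable from the data by (T1) and (T2), and
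\begin{equation}\label{eq:id}
P(y\mid x^S)=\sum_{d\setminus(x_a\cup y)}\frac{Q[D]}{\sum_{w\setminus x_a}Q[W]},
\end{equation}
with both factors evaluated at $X=x$.
\item $P(y\mid x^S)$ is identifiable from counterfactuals if and only if no variable in $W$ has both a frozen and a responsive exogenous parent.
\end{enumerate}
\end{theorem}

In words, condition (i) says that frozen variables may affect the abduction region only through observed variables whose values they determine, given $x$. Condition (ii) says that the ordinary causal effect $Q[D]$ is identifiable. For $S=T$, the region $W$ is empty and part (a) becomes the known criterion for $P(y\mid do(x))$ \cite{lcb19,kiv22}. If all experiments are available, (ii) holds with $I=V\setminus C$. The theorem therefore places each query in the causal hierarchy, as summarized in Tab.~\ref{tab:layers}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
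\hline
Variables in $W$ with a frozen parent & All experiments & Counterfactuals\\\hline
There are none & identifiable & identifiable\\\hline
There are some, none with a responsive parent & not identifiable & identifiable\\\hline
One of them has a responsive parent & not identifiable & not identifiable\\\hline
\end{tabular}
\caption{The information needed to determine $P(y\mid x^S)$.}\label{tab:layers}
\end{table}

\begin{example}[Identification beyond adjustment]\label{ex:multi}
Take $X_1\to M\to Y$, with a common exogenous parent $U_0$ of $X_1$ and $Y$. Add $X_2\to Y$, and two variables $Z_1,Z_2$ that are parents of both $X_2$ and $Y$. Let $X=\{X_1,X_2\}$ and $S=\{U_0,U_{Z_1}\}$. Then $X_a=\{X_2\}$, $W=\{Z_2,X_2\}$ and $D=V\setminus\{X_1\}$. Both conditions hold for observational data, and Eq.~\ref{eq:id} becomes
\[
\sum_{z_1,z_2,m}P(z_1)P(z_2\mid x_2,z_1)P(m\mid x_1)\sum_{x_1'}P(x_1')P(y\mid x_1',x_2,m,z_1,z_2).
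\]
For an example with one evidence variable, delete $X_1$ and $M$, and let $U_0$ be a parent of $Z_1$ and $Y$. The same $S$ now gives $\sum_{z_1}P(z_1)P(y\mid x_2,z_1)$, although $Y\in\mathrm{ch}(S)$ violates the condition of \cite[Thm.~4]{pb23}.
\end{example}

\subsection{Identification of Contrasts and Decompositions}
A difference of two non-identifiable quantities can be identifiable, so Thm.~\ref{thm:main} does not by itself settle the status of $\SE^{S,S'}_x(y)$. One might also hope that averaging over orderings removes the non-identifiable parts. The next theorem shows that such cancellations occur only between identical queries.

\begin{theorem}[No cancellation]\label{thm:linear}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $P(y\mid x^S)=P(y\mid x^{S'})$ for all regular SCMs and all $x,y$ if and only if $R(S)=R(S')$. Distinct subsets of $T$ have distinct cores.
\item Let $S_1,\dots,S_n$ have distinct cores, and let $a_1,\dots,a_n$ be non-zero real numbers. Then $\sum_j a_jP(y\mid x^{S_j})$ is identifiable from $\II$ if and only if every $P(y\mid x^{S_j})$ is. The same holds for identifiability from counterfactuals.
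\end{enumerate}
\end{theorem}

To test an arbitrary linear combination, one therefore collects the terms with equal cores and applies Thm.~\ref{thm:main} to those that remain. In particular, for $S\subsetneq S'\subseteq T$, the effect $\SE_x^{S,S'}(y)$ is identifiable exactly when both $S$ and $S'$ satisfy the criterion.

We next turn to the choice of ordering. Call an ordering of $T$ \emph{identifiable} if every term of Eq.~\ref{eq:decomp} is identifiable from $P(v)$. Although there are $|T|!$ orderings, no search among them is needed.

\begin{theorem}[Finding an identifiable ordering]\label{thm:greedy}
The sets $S\subseteq T$ for which $P(y\mid x^S)$ is identifiable from $P(v)$ are closed under unions. Start from $S=\emptyset$, and repeatedly add any one member of $T$ that keeps the query identifiable. This procedure reaches $T$ if and only if an identifiable ordering exists, and it applies Thm.~\ref{thm:main} at most $|T|^2$ times.
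\end{theorem}

\subsection{The Case of a Single Evidence Variable}
Suppose now that $X$ is one variable, as in \cite{pb23}. Let $Z_S$ be the set of children of $S$ that are ancestors of $X$, counting $X$ as its own ancestor. Call a set $S\subseteq U$ \emph{closed} if it contains every exogenous ancestor of $Z_S$.

\begin{corollary}[Dichotomy]\label{cor:single}
$P(y\mid x^S)$ is identifiable from $P(v)$ if and only if one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $S$ is closed, in which case $P(y\mid x^S)=\sum_{z_S}P(y\mid x,z_S)P(z_S)$;
\item $T\subseteq S$ and $P(y\mid do(x))$ is identifiable, in which case $P(y\mid x^S)=P(y\mid do(x))$.
\end{enumerate}
If $S$ is not closed and $T\not\subseteq S$, then no collection of experiments identifies the query.
\end{corollary}

Let $\mathrm{cl}(U_i)$ be the smallest closed set containing $U_i$, and let $T_0=\{U_i\in T:\mathrm{cl}(U_i)\subseteq T\}$. Define the \emph{groups} of $T$ to be the classes of members of $T_0$ with equal closure, together with $T\setminus T_0$ if it is non-empty. The \emph{Shapley value} of $U_i\in T$ is its term in Eq.~\ref{eq:decomp}, averaged over all orderings.

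\begin{corollary}[Identifiable attributions]\label{cor:finest}
The following hold for identification from $P(v)$.
\begin{enumerate}[label=(\alph*)]
\item If $S\subsetneq S'\subseteq T$ and $\SE_x^{S,S'}(y)$ is identifiable, then $S'\setminus S$ is a union of groups. If $\SE_x(y)$ is identifiable, it has an identifiable decomposition with one term for each group.
\item In a Markovian diagram, an ordering of $T$ is identifiable if and only if it orders the corresponding confounders topologically.
\item If $|T|\ge2$, the Shapley value of any given member of $T$ is identifiable if and only if every member of $T$ is the private parent of a variable that has no other parent.
\end{enumerate}
\end{corollary}

The ``if'' direction of (b) is \cite[Thm.~2]{pb23}, and the converse was illustrated there on one diagram.

\section{Application}
We revisit the diagram used for the COMPAS data in \cite[Sec.~5]{pb23}. Race $X$ is joined to sex $Z_1$ and to age $Z_2$ by bidirected edges, and both $Z_1$ and $Z_2$ are parents of the prediction $Y$. The set $T$ consists of the two exogenous variables behind these edges. If exactly one of them is frozen, then $X\in W$ has both a frozen and a responsive parent. By Thms.~\ref{thm:main} and \ref{thm:linear}, the contributions of sex and age are not identifiable in either order, nor on average over the two orders, even from counterfactuals. Their sum is identified by adjusting for $Z_1,Z_2$.

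The split reported in \cite{pb23} is derived from the Markovian decomposition. It is justified if the bidirected edges are replaced by $Z_1\to X$ and $Z_2\to X$, in which case every subset of $T$ is closed. The two diagrams give the same formula for the total spurious effect, but only the second determines how it is divided.

\section{Conclusions}
We gave a complete criterion for identifying partially abducted probabilities (Thm.~\ref{thm:main}), extended it to all their linear combinations (Thm.~\ref{thm:linear}), and showed how to find identifiable decompositions (Thm.~\ref{thm:greedy}, Cor.~\ref{cor:finest}). As is customary for completeness results, the counterexamples use domains that depend on the diagram. Identification under prescribed domains, and sharp bounds for the non-identifiable terms, are not addressed here.

\begin{thebibliography}{99}\small
\bibitem{ber26} A.~Berarducci, E.~Rossetto, A.~Antonucci, and M.~Zaffalon. Automatic causal fairness analysis with LLM-generated reporting. arXiv:2604.27011, 2026.
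\bibitem{bro26} M.~Brockschmidt et al. ConfoundingSHAP: Quantifying confounding strength in causal inference. arXiv:2605.10533, 2026.
\bibitem{hv06} Y.~Huang and M.~Valtorta. Identifiability in causal Bayesian networks: A sound and complete algorithm. In \emph{AAAI}, 2006.
\bibitem{jan24} D.~Janzing et al. Quantifying intrinsic causal contributions via structure preserving interventions. arXiv:2007.00714, 2020.
\bibitem{kiv22} Y.~Kivva, E.~Mokhtarian, J.~Etesami, and N.~Kiyavash. Revisiting the general identifiability problem. In \emph{UAI}, 2022.
\bibitem{lcb19} S.~Lee, J.~D. Correa, and E.~Bareinboim. General identifiability with arbitrary surrogate experiments. In \emph{UAI}, 2019.
\bibitem{pearl01} J.~Pearl. Direct and indirect effects. In \emph{UAI}, 2001.
\bibitem{pearl09} J.~Pearl. \emph{Causality}. Cambridge University Press, 2nd edition, 2009.
\bibitem{pb23} D.~Ple\v{c}ko and E.~Bareinboim. A causal framework for decomposing spurious variations. arXiv:2306.05071, June 2023. Proceedings version in \emph{NeurIPS}, 2023.
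\bibitem{rr13} T.~S. Richardson and J.~M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, CSSS, University of Washington, 2013.
\bibitem{sp06} I.~Shpitser and J.~Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In \emph{AAAI}, 2006.
\bibitem{sp06b} I.~Shpitser and J.~Pearl. Identification of conditional interventional distributions. In \emph{UAI}, 2006.
\bibitem{tp03} J.~Tian and J.~Pearl. On the identification of causal effects. Technical Report R-290-L, UCLA, 2003.
\bibitem{zb18} J.~Zhang and E.~Bareinboim. Non-parametric path analysis in structural causal models. In \emph{UAI}, 2018.
\end{thebibliography}

\appendix
\section{Theorem and Proposition Proofs}\label{app:proofs}

\subsection{Proof of Prop.~\ref{prop:reduce}}
\begin{proof}
By induction along a topological order, the events $X=x$ and $\tilde X=x$ coincide, and $V=\tilde V$ on this event. Each $\tilde N$ is a function of the exogenous variables that reach $N$. No responsive variable reaches both $X\setminus X_a$ and $X_a\cup Y$. Given $S$, the inactive part of $\tilde X$ is therefore independent of $(\tilde X_a,\tilde Y)$, so
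\[
P(y\mid x,s)=P(\tilde Y=y\mid\tilde X_a=x_a,s).
\]
Averaging over $s$ gives Eq.~\ref{eq:reduce}.

The set $X_a$ consists of the evidence variables whose private parents lie in $R$. Every exogenous variable that reaches $X_a$ lies in $S\cup R$, so the denominator in Eq.~\ref{eq:reduce} equals $P(\tilde X_a=x_a\mid U\setminus R)$. Hence the expression depends only on $R$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}: Sufficiency}
\begin{proof}
Let $H$ be the set of observed variables that reach $X_a$, and let $B=H\setminus W$. No responsive variable reaches $B$, so $\tilde B$ is a function of $S$. All observed parents of $W$ lie in $X\cup W\cup B$. Solving the equations of $W$ gives $\tilde X_a=g(\phi_W,\tilde B)$, for a map $g$ that depends only on $\G$, $S$, the observed domains and $x$.

\emph{Part (b).} By assumption, $W$ splits into the set $W_f$ of variables whose exogenous parents are all frozen and the set $W_r$ of those whose exogenous parents are all responsive. Then $\phi_{W_f}$ is a function of $S$, and $\phi_{W_r}$ is independent of $S$. Hence
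\[
P(\tilde X_a=x_a\mid S)=h(\phi_{W_f},\tilde B),\qquad h(\varphi,b):=P\big(g(\varphi,\phi_{W_r},b)=x_a\big).
\]
The law of $\phi$ determines $h$, and $\tilde V$ is a function of $\phi$. So the law of $\phi$ determines Eq.~\ref{eq:reduce}.

\emph{Part (a).} Under (i), $W_f=\emptyset$. The event $g(\phi_W,b)=x_a$ is the disjoint union, over values $w$ that agree with $x_a$, of the events defining $Q[W]$ at $(x,w,b)$. Therefore
\begin{equation}\label{eq:denom}
P(\tilde X_a=x_a\mid S)=\sum_{w\setminus x_a}Q[W]\quad\text{evaluated at }X=x,\ B=\tilde B.
\end{equation}
Similarly, all observed parents of $D$ lie in $D\cup X$, so for $d$ that agrees with $x_a$,
\begin{equation}\label{eq:numer}
P(\tilde D=d)=Q[D]\quad\text{evaluated at }(x,d).
\end{equation}
Since $B\cup X_a\cup Y\subseteq D$, substituting into Eq.~\ref{eq:reduce} gives Eq.~\ref{eq:id}.

To compute the factors we use the procedure of \cite{tp03}. Given a c-component $C$ of $D$ and $I\in\II$ with $C\subseteq V\setminus I$, start from $K=V\setminus I$. Alternately replace $K$ by the set of ancestors of $C$ in $\G[K]$ and by the c-component of $K$ that contains $C$. By (T1) and (T2), $Q[K]$ remains computable, and every hedge for $C$ inside $K$ is retained. Within $|V|$ rounds, $K$ stabilizes at $C$ or at a hedge for $C$. This tests (ii) in polynomial time. If (ii) holds, it yields every $Q[C]$, and their product is $Q[D]$. Constructing $X_a,W,D$ and testing (i) require only graph searches.

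The set $H$ contains every parent in $D$ of its members, so (T1) gives $Q[H]$. Under (i), an exogenous parent of $W$ is responsive, so all its children in $H$ lie in $W$. Thus $W$ is a union of c-components of $H$, and (T2) gives $Q[W]$.
\end{proof}

\subsection{Tools for the Counterexamples}
Our constructions are noisy versions of the parity models of \cite{sp06}. Each observed variable is a vector of signs $\pm1$, and each exogenous variable is a vector of independent coordinates. A \emph{coin} is a fair sign stored as a new coordinate of a specified exogenous variable. A mechanism \emph{draws a sign with mean $m$}, where $|m|<1$, by using a new coordinate of its private parent. The mean may depend on the signs the mechanism can read. It takes finitely many values, so finite domains suffice. An observed variable for which nothing is specified draws one fair sign.

Each observed coordinate below will take both values with positive probability, given the non-private parents of its variable and the coordinates drawn before it. All the models are therefore regular. The value $x$ always has all coordinates equal to $1$.

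\paragraph{Trees.} Put independent coins on the edges of a tree, and let $\chi_t$ be the product of the coins at vertex $t$. The product of all the $\chi_t$ is $1$. Their product over a non-empty proper subset of the vertices has mean $0$, because some edge leaves the subset. In particular, if one vertex is omitted, the remaining $\chi_t$ are independent fair signs. We refer to these facts as the \emph{tree property}.

\paragraph{Wires.} Let $N_0\to\dots\to N_l$ be a path in $\G_{\underline X}$ with $N_l\in V$. Let $\xi$ be a coin in $N_0$ if $N_0\in U$, or a sign that the mechanism of $N_0$ can compute if $N_0\in V$. To \emph{wire} $\xi$ to $N_l$, go along the path and give each variable of $V\setminus X$ on it a new coordinate. This coordinate equals the latest copy of $\xi$ times a new private sign of mean $1/2$, called a \emph{noise sign}. The last copy is the signal \emph{delivered} at $N_l$, and it equals $\xi$ times a possibly empty product of noise signs. If $N_l\notin X$, the delivered signal is a coordinate of $N_l$. If $N_l\in X$, the mechanism of $N_l$ can read it. No earlier node of the path lies in $X$, and different wires use different coordinates.

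\begin{lemma}[Chain]\label{lem:chain}
Let $\yy=X_0,X_1,\dots,X_k$, with $k\ge1$, be a path in the link graph of $S$. Put a coin $\sigma_j$ in a witness of its $j$-th edge, and wire it to $X_{j-1}$ and to $X_j$, where it is delivered as $\alpha_j$ and $\beta_j$. Let $m$ be a sign of mean zero that $X_k$ can read and that is a function of other coins and noise signs. Let $X_j$ draw a sign with mean $\beta_j\alpha_{j+1}/2$ for $1\le j<k$, and let $X_k$ draw a sign with mean $m(1+\beta_k)/4$. Put $\bar m=\ex[m\mid S]$. Then the coordinate $\alpha_1$ of $Y$ satisfies $\ex[\alpha_1\mid x^S]\le0$, with equality if and only if $\bar m=0$ almost surely.
\end{lemma}
\begin{proof}
Given $S$ and all coins and noise signs, the probability of $X=x$ is a constant multiple of
\[
L=\Big(1+\frac{m(1+\beta_k)}{4}\Big)\prod_{j=1}^{k-1}\Big(1+\frac{\beta_j\alpha_{j+1}}{2}\Big).
\]
Let $\eta=\prod_{j=1}^k\alpha_j\beta_j$. This is a product of noise signs, so $\ex\eta>0$. Averaging successively over the responsive coins $\sigma_1,\dots,\sigma_k$ turns $L$ into $1+m/4$, and $\alpha_1L$ into $2^{1-k}\eta m/4$. The signs $\eta$ and $m$ depend on disjoint sets of independent coordinates, and conditioning on $S$ fixes some of these coordinates. Hence
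\[
\ex[\alpha_1\mid x^S]=\ex\left[\frac{\ex[\alpha_1L\mid S]}{\ex[L\mid S]}\right]=2^{1-k}\,\ex[\eta]\ \ex\Big[\frac{\bar m}{4+\bar m}\Big].
\]
The function $t\mapsto t/(4+t)$ is strictly concave on $[-1,1]$, and $\ex\bar m=0$. Jensen's inequality gives the claim.
\end{proof}

The second lemma hides a dependence from several experiments at once. Using one coordinate per hedge follows \cite{lcb19,kiv22}. We give a separate construction because we need regular mechanisms and exact values for all c-factors.

\begin{lemma}[Hedges]\label{lem:hedge}
Let $C$ be c-connected, and let $F_1,\dots,F_n$, with $n\ge0$, be hedges for $C$. For all sufficiently small $\kappa\ge0$, there are models of the above kind, with the same observed domains, such that each $N\in C$ is a single sign $c_N$ that no mechanism reads, and
\begin{equation}\label{eq:hedge}
Q[K]=\frac{1}{|\mathrm{dom}(K)|}\Big(1+\delta_K\,\kappa^{|C|}\prod_{N\in C}c_N\Big)\qquad\text{for all }K\subseteq V.
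\end{equation}
Here $\delta_K=1$ if $K$ contains $C$ but none of the $F_j$, and $\delta_K=0$ otherwise.
\end{lemma}
\begin{proof}
For each $j$, take the graph on $F_j$ that joins variables sharing an exogenous parent, contract $C$ to one vertex, and choose a spanning tree. For each tree edge, fix its two endpoints in $F_j$ and put a coin in an exogenous parent they share. Give each $N\in F_j\setminus C$ a coordinate $b^j_N$, and select one child of $N$ in $F_j$. Such a child exists because $F_j$ is a hedge.

For $N\in F_j$, let $g^j_N$ be the product of the coins of this tree at $N$ and of all $b^j_{N'}$ for which the selected child of $N'$ is $N$. Draw $b^j_N$ with mean $g^j_N/2$. Fix $K$ and a value $v$, and put
\[
g^j=\prod_{N\in C}g^j_N,\qquad L_j=\prod_{N\in (K\cap F_j)\setminus C}\big(1+b^j_Ng^j_N/2\big),\qquad r_j=2^{|F_j\setminus C|}.
\]
Expand $L_j$ and average over the coins. The tree property gives
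\begin{equation}\label{eq:Lj}
\ex L_j=1,\qquad \ex[g^jL_j]=r_j^{-1}\,\one(F_j\setminus C\subseteq K).
\end{equation}
Indeed, the only term that can survive in the second average uses every vertex of the tree, and in that term every coin and every $b^j_N$ occurs twice.

Next, choose a spanning tree of $C$ in the same sense. For each $J\subseteq\{1,\dots,n\}$, put a separate set of coins on it, with vertex products $\chi^J_N$. Fix $N_0\in C$. Set $\lambda_{J,N_0}=\prod_{j\in J}(-r_j)$, and $\lambda_{J,N}=1$ for $N\ne N_0$. Draw $c_N$ with mean
\[
m_N=\kappa\sum_J\lambda_{J,N}\,\chi^J_N\prod_{j\in J}g^j_N,
\]
which lies in $(-1,1)$ for small $\kappa$. Then
\[
|\mathrm{dom}(K)|\,Q[K]=\ex\Big[\prod_{N\in K\cap C}(1+c_Nm_N)\prod_jL_j\Big].
\]
Each term in the expansion of the first product assigns index sets $J$ to some members of $K\cap C$. By the tree property, the term averages to zero over the coins on the tree of $C$, unless each $J$ is assigned to none or to all of $C$. The average of the first product over these coins is thus
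\[
1+\one(C\subseteq K)\,\kappa^{|C|}\prod_{N\in C}c_N\prod_j(1-r_jg^j).
\]
Multiply by $\prod_jL_j$ and average over the remaining coins, which are independent across $j$. If $C\subseteq K$, then Eq.~\ref{eq:Lj} gives $\ex[(1-r_jg^j)L_j]=\one(F_j\not\subseteq K)$. This proves Eq.~\ref{eq:hedge}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}: Necessity}
\begin{proof}[Proof for condition (i) and for part (b)]
Suppose that $N\in W$ has a frozen parent, and put a coin $\theta$ in that parent. Choose a responsive variable $U'$ that reaches $N$, taking a parent of $N$ if possible, and put a coin $\tau$ in $U'$. If $U'$ is a parent of $N$, set $\tau'=\tau$. Otherwise, wire $\tau$ to the predecessor of $N$ on a path from $U'$ in $\G_{\underline X}$, and call the delivered signal $\tau'$. The mechanism of $N$ computes
\[
\xi=\theta\ \text{ in }\M_1,\qquad \xi=\theta\tau'\ \text{ in }\M_2.
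\]
This is the familiar exclusive-or ambiguity of structural equations, which also affects other noise-based attributions \cite{jan24}. The variable $N$ reaches an active evidence variable $X_k$. Wire $\xi$ to $X_k$, and call the delivered signal $m$. Complete both models as in Lem.~\ref{lem:chain}, along a path from $\yy$ to $X_k$ in the link graph.

In $\M_1$, $\bar m$ is $\theta$ times factors equal to $\pm1$ or $1/2$, so it never vanishes. In $\M_2$, $m$ has the responsive coin $\tau$ as a factor, so $\bar m=0$. By Lem.~\ref{lem:chain}, the models disagree on $P(y\mid x^S)$ for some $y$.

Now fix any intervention. Only $N$ reads $\theta$, and it reads $\tau'$ from a parent. So $\tau'$ is the same function of the other exogenous coordinates in both models. The substitution $\theta\mapsto\theta\tau'$ preserves $P(u)$ and turns the solution of one model into that of the other. The models thus agree on all experiments, which proves that (i) is necessary.

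If $N$ also has a responsive parent, then $\tau'=\tau$. The substitution then does not depend on the intervention, and it matches all response functions at once. The models have the same law of $\phi$, which proves necessity in (b).
\end{proof}

\begin{proof}[Proof for condition (ii)]
We may assume that (i) holds. Let $C$ be a c-component of $D$ that violates (ii). For each $I\in\II$ with $C\subseteq V\setminus I$, choose a hedge for $C$ inside $V\setminus I$. Take the models of Lem.~\ref{lem:hedge} for these hedges, and call their observed coordinates the \emph{base coordinates}. We have $\delta_{V\setminus I}=0$ for all $I\in\II$. Also $\delta_D=1$, because no c-connected subset of $D$ strictly contains $C$.

We extend the models in four steps, none of which depends on $\kappa$.
\begin{enumerate}
\item Each $N\in X_a\setminus C$ draws an additional sign $c_N$ with mean $1/2$.
\item For each $N\in C\setminus X_a$, wire $c_N$ to a member of $X_a\cup Y$. This is possible because $N\in D$.
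\item Choose a spanning tree of the component $X_a\cup\{\yy\}$ of the link graph. For each edge, put a \emph{link coin} in a witness and wire it to both endpoints.
\item For $t\in X_a\cup\{\yy\}$, let $\mu_t$ be the product of all signals delivered at $t$. Each $t\in X_a$ outputs $c_t\mu_t$ in place of $c_t$.
\end{enumerate}
Under an intervention on $I\in\II$, the base coordinates of $V\setminus I$ still obey the base equations. By Eq.~\ref{eq:hedge}, they are uniform for every $\kappa$. The observed values are a fixed function of these coordinates, the intervention, and new independent randomness. The data therefore do not depend on $\kappa$.

The sign $\mu_\yy$ is a function of $Y$. We compute $\ex[\mu_\yy\mid x^S]$ from Eq.~\ref{eq:reduce}, with all signs now evaluated in the system $\tilde V$. The event $\tilde X_a=x_a$ equals $E_1\cap E_2$, where $E_1$ says that all base coordinates of $X_a\setminus C$ equal $1$, and $E_2$ says that $c_t\mu_t=1$ for all $t\in X_a$. Let $1/p$ be the size of the base domain of $X_a\setminus C$.

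Apply Eqs.~\ref{eq:denom} and \ref{eq:numer} to the base model, and sum also over the values of $C\cap X_a$. This is legitimate because no base mechanism reads these values, so they do not affect $\tilde V$. Eq.~\ref{eq:hedge} then gives
\begin{equation}\label{eq:E1}
P(E_1\mid S)=p,\qquad \ex\Big[\one(E_1)\prod_{N\in C}c_N\Big]=p\,\kappa^{|C|}.
\end{equation}
For the first equality, note that $\delta_W=1$ implies $C\subseteq W$, in which case the sum runs over all the $c_N$, $N\in C$, and removes the term involving $\kappa$. The new independent coordinates of $S$ do not change this conditional probability.

Condition on all exogenous coordinates other than the link coins. This fixes $S$, $E_1$, all the $c_N$ and all noise signs. By the tree property, the $\mu_t$ with $t\in X_a$ are then independent fair signs, so $E_2$ has conditional probability $2^{-|X_a|}$. Each link coin occurs twice in the product of the $\mu_t$ over $X_a\cup\{\yy\}$. This product therefore equals $\eta\prod_{N\in C\setminus X_a}c_N$, where $\eta$ is the product of all noise signs. On $E_2$ it follows that $\mu_\yy=\eta\prod_{N\in C\cup X_a}c_N$. The noise signs and the signs of step 1 are independent of each other and of the base coordinates. With Eq.~\ref{eq:E1}, we obtain
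\[
\ex[\mu_\yy\mid x^S]=\frac{2^{-|X_a|}\,\ex\big[\one(E_1)\,\eta\prod_{N\in C\cup X_a}c_N\big]}{2^{-|X_a|}\,p}=\ex[\eta]\;2^{-|X_a\setminus C|}\,\kappa^{|C|}.
\]
This is zero for $\kappa=0$ and positive for $\kappa>0$, so the query is not identifiable from $\II$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:linear}}
\begin{proof}
\emph{Part (a).} Equal cores give equal queries by Prop.~\ref{prop:reduce}. A responsive member of $T$ links $\yy$ to every evidence variable it reaches. Hence $R(S)\cap T=T\setminus S$, and distinct subsets of $T$ have distinct cores.

Suppose the cores differ, say $U'\in R(S')\setminus R(S)$. Take a path $\yy,X_1,\dots,X_l$ in the link graph of $S'$ such that $U'$ reaches $X_l$. Let $U'_1,\dots,U'_l$ be witnesses of its edges, and put $U'_{l+1}=U'$. None of these variables lies in $S'$. At least one lies in $S$, since otherwise $U'\in R(S)$. Let $U'_{k+1}$ be the first that does, and put a coin $\theta$ in it.

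If $k\ge1$, wire $\theta$ to $X_k$ and call the delivered signal $m$. Apply Lem.~\ref{lem:chain} with the witnesses $U'_1,\dots,U'_k$, which are responsive for both sets. Since $\ex[m\mid S]\neq0$ and $\ex[m\mid S']=0$, the two queries differ in this model.

If $k=0$, wire $\theta$ to $Y$ and to $X_1$, where it is delivered as $\alpha$ and $\beta$. Let $X_1$ draw a sign with mean $\beta/2$. Given $S$, the sign $\alpha$ is independent of $X$, so $\ex[\alpha\mid x^S]=\ex\alpha=0$. For $S'$ the coin is responsive, and averaging over it gives $\ex[\alpha\mid x^{S'}]=\ex[\alpha\beta]/2>0$.

\emph{Part (b).} The ``if'' direction is immediate. For the converse, regard $P(y\mid x^{S_j})$ as a function $q_j$ of the triple $\omega=(\M,x,y)$, with $\M$ regular. Define $\omega\otimes\omega'$ by running the two SCMs independently, so that every variable is a pair, and by taking the values $(x,x')$ and $(y,y')$. The product is a regular SCM for $\G$, and Eq.~\ref{eq:pa} gives
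\[
q_j(\omega\otimes\omega')=q_j(\omega)\,q_j(\omega').
\]
The $q_j$ are positive, and they are distinct by part (a). Dedekind's classical argument for characters shows that they are linearly independent. Indeed, take a non-trivial relation $\sum_jb_jq_j=0$ with the fewest non-zero coefficients. It has at least two, say $b_1$ and $b_2$. Choose $\omega'$ with $q_1(\omega')\ne q_2(\omega')$. Then $\sum_jb_j\big(q_j(\omega')-q_1(\omega')\big)q_j=0$ is a shorter non-trivial relation, a contradiction.

Suppose $\sum_ja_jq_j$ is identifiable. Let $\omega_1,\omega_2$ have the same $x,y$ and the same data (or the same law of $\phi$). For every $\omega$, the same is true of $\omega_1\otimes\omega$ and $\omega_2\otimes\omega$. Therefore
\[
\sum_ja_j\big(q_j(\omega_1)-q_j(\omega_2)\big)\,q_j(\omega)=0\qquad\text{for all }\omega.
\]
Linear independence and $a_j\ne0$ give $q_j(\omega_1)=q_j(\omega_2)$ for each $j$.
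\end{proof}

\subsection{Proof of Thm.~\ref{thm:greedy}}
\begin{proof}
Call a set identifiable if its query is identifiable from $P(v)$. Let $S,S'\subseteq T$ be identifiable, let $S''=S\cup S'$, and use primes for the associated objects. Freezing more variables only removes links, so $W''\subseteq W\cap W'$ and $D''\subseteq D\cap D'$. Hence $S''$ satisfies (i).

Suppose a c-component $C''$ of $D''$ has a hedge $F$. Let $C\supseteq C''$ be the corresponding c-component of $D$. If $F\not\subseteq C$, then $F\cup C$ is a hedge for $C$, contrary to (ii) for $S$. Thus $F\subseteq D$, and likewise $F\subseteq D'$.

Some $N\in F\setminus C''$ shares an exogenous parent $U_0$ with a member of $C''$. Then $N\notin D''$, because $C''$ is a c-component of $D''$. So $N$ does not reach $Y$. It follows that $U_N\notin T$ is responsive for both sets, and that $N$ reaches both $X_a$ and $X_a'$. Hence $N\in W\cap W'$, and (i) gives $U_0\notin S''$. Let $X_i$ be an evidence variable that $N$ reaches. The variable $U_0$ reaches $X_i$, and through $C''$ it reaches $X_a''\cup Y$. So $X_i\in X_a''$ and $N\in D''$, a contradiction. Thus $S''$ satisfies (ii) and is identifiable.

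Since $\emptyset$ is identifiable, an ordering is identifiable exactly when all its initial segments are. A run that reaches $T$ produces such an ordering. Conversely, let $U_1,\dots,U_m$ be such an ordering, and let $S\subsetneq T$ be identifiable. If $U_i$ is the first variable outside $S$, then $S\cup\{U_i\}=S\cup U_{[i]}$ is identifiable. So the procedure cannot stop before $T$. It makes at most $|T|$ steps, each with at most $|T|$ tests.
\end{proof}

\subsection{Proofs of Cors.~\ref{cor:single} and \ref{cor:finest}}
\begin{proof}[Proof of Cor.~\ref{cor:single}]
Let $S$ be closed. Then $Z_S$ is a function of $S$, and $X\notin Z_S$ because $U_X\notin S$. Every directed path from $S$ to $X$ meets $Z_S$, so $X$ is a function of $Z_S$ and responsive variables. Hence $P(x\mid S)=P(x\mid Z_S)$, and
\[
P(y\mid x^S)=\ex\left[\frac{\one(X=x,Y=y)}{P(x\mid Z_S)}\right]=\sum_{z_S}P(y\mid x,z_S)P(z_S).
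\]
If $T\subseteq S$, the query is $P(y\mid do(x))$ by Prop.~\ref{prop:reduce}. If $T\not\subseteq S$, then $X$ is active, and $W$ consists of the observed ancestors of $X$ that have a responsive exogenous ancestor. Condition (i) then says precisely that $S$ is closed, and Thm.~\ref{thm:main} shows that it is necessary for every $\II$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:finest}]
Closedness is a conjunction of requirements of the form ``if $U_i\in S$ then $U_j\in S$''. So closures exist, and a set is closed exactly when it contains the closure of each of its members.

(a) By Thm.~\ref{thm:linear}, the queries for both $S$ and $S'$ are identifiable. By Cor.~\ref{cor:single}, each of the two sets is closed or equals $T$, and so is a union of groups. For the second claim, add the groups inside $T_0$ in order of increasing size of their closures, and add $T\setminus T_0$ last. Every proper subset of $T$ obtained in this way is closed, and the query for $T$ is identifiable by assumption.

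(b) Here $T$ consists of the private parents of the confounders, the observed variables that reach both $X$ and $Y$. Every observed ancestor of a confounder is a confounder, so $T$ is closed. By Cor.~\ref{cor:single}, an ordering is identifiable exactly when all its initial segments are closed. This means that every confounder comes after its ancestors.

(c) The Shapley value is a linear combination of the queries $P(y\mid x^S)$, $S\subseteq T$, in which every coefficient is non-zero. By Thm.~\ref{thm:linear}, it is identifiable exactly when all these queries are. In that case each singleton $\{U_i\}\subsetneq T$ is closed. The variable $U_i$ has a child $N$ among the ancestors of $X$, and is then the only exogenous ancestor of $N$. So $U_i=U_N$, and $N$ has no other parent. Conversely, under the stated condition every subset of $T$ is closed.
\end{proof}

\end{document}
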